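# Optimal investment before default: an Orlicz condition on the intensity for general utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which default times an investor who trades until default has an optimal portfolio. The stock has a nondegenerate Brownian part, Poisson jumps and a nonzero jump at default, and its integrated squared Sharpe ratio is bounded. The default time is arbitrary, except that it avoids the Poisson jumps. Strategies are predictable and keep wealth nonnegative. To every utility with asymptotic elasticity below one we attach an explicit Orlicz norm. The problem is solvable up to a localizing sequence of stopping times if and only if the intensity hypothesis holds and the intensity has almost surely finite norm. On the whole horizon we give a necessary and a sufficient moment condition on this norm, and for power utility neither exponent can be improved. For logarithmic and other slowly growing utilities, an optimal portfolio with finite value exists if and only if the intensity exists and its norm is integrable. We also determine the logarithmic value up to an additive constant that does not depend on the default time.

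***Keywords:*** optimal portfolio; default risk; intensity hypothesis; Orlicz space; entropy.

## 1 Introduction

We study an investor who trades a bond and a defaultable stock until the default time $\tau$ or a fixed date $T$, whichever comes first. The stock is driven by a Brownian motion and a compensated Poisson random measure, and it jumps at $\tau$. Our aim is to read off from the default time whether an optimal portfolio exists.

In [11, 12], existence is proved in general semimartingale markets, assuming a martingale measure and a finite primal or dual value. In [9], the problem with default is split into a before-default and an after-default part. That paper assumes the density hypothesis, a martingale measure and a finite value. In [13], the Brownian motion is assumed to remain a martingale in the enlarged filtration. In [7], local maxima are characterized by a martingale property under a measure built from the candidate portfolio. In [4], the log-optimal portfolio is characterized for a default-free price stopped at a random time, so there is no default jump to trade on. In [14], finiteness of the power utility value is related to moments of the jumps in exponential Lévy models.

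The closest work is that of Salmerón, Di Nunno and D'Auria [15], whose model we use. Their Theorem 3.23 concerns logarithmic utility. It states that a before-default local maximum exists if and only if the *intensity hypothesis* holds and the portfolio solves a first-order equation. The second condition contains the unknown portfolio. It therefore remains to decide which intensities give a solvable problem, and what happens for other utilities.

We address both questions without assuming the density hypothesis, immersion, a martingale measure in the enlarged filtration, or a finite value. Let $U$ have asymptotic elasticity $\operatorname{AE}(U)<1$. From $U$ and the coefficients we build a pathwise Orlicz norm $\|\lambda\|_U$ of the intensity $\lambda$, and we prove the following.

1. The problem is solvable up to a localizing sequence of stopping times if and only if the intensity hypothesis holds and $\|\lambda\|_U<\infty$ a.s. (Theorem 3.9).
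2. For solvability on $[0,T]$, all moments of $\|\lambda\|_U$ of order below $1$ are necessary, and one moment of order above $1/(1-\operatorname{AE}(U))$ is sufficient (Theorem 3.9). For power utility both exponents are optimal, and the law of $\lambda$ does not determine solvability (Example 4.4).
3. For slowly growing utilities, including the logarithm, the exact condition is the intensity hypothesis together with $E\|\lambda\|_U<\infty$ (Theorem 3.12).
4. For logarithmic utility, the intensity hypothesis alone is equivalent to the existence of a portfolio with the best expected relative growth. The value is explicit up to a bounded error (Theorem 3.13).

For example, take constant coefficients and no Poisson jumps. The Orlicz space is then $L^1$ for bounded utility, $L\log L$ for the logarithm, and $L^{2/(2-p)}$ for $U(y)=y^p$. The logarithmic value with initial capital $x$ is
$$\log x+\tfrac12E\int_0^T\lambda_t\log^+\lambda_t\,dt+O(1).$$
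This is a counterpart, with a factor one half, of the entropy formulas for insiders in [2].

Our setting differs from that of [15] in three ways. First, we do not require $\tau$ to be a function of the driving noises. Second, we assume positive volatility and a bounded integrated squared Sharpe ratio; for item 1, a.s. finiteness suffices (Remark 3.10). Third, we optimize over predictable strategies with nonnegative wealth. This class contains the left-continuous strategies of [15], and we do not claim that the optimizer is left-continuous. Trading after default is not considered.

Section 2 describes the market. Section 3 states the problem and proves the main results. Section 4 makes the conditions explicit and gives examples. A compactness lemma is proved in Appendix A.

## 2 The defaultable market

We work on a complete probability space carrying a Brownian motion $W$ and an independent Poisson random measure $N$ on $[0,T]\times\mathbb R_0$, where $\mathbb R_0=\mathbb R\setminus\{0\}$. Let $\nu$ be the Lévy measure and $\tilde N=N-\nu(dz)dt$. Let $\mathbb F$ be the usual augmentation of the filtration generated by $W$ and $N$. Predictability, stopping times and martingales refer to $\mathbb F$ unless we say otherwise.

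The default time is a random variable $\tau$ with values in $(0,\infty]$, and $H_t=1_{\{\tau\le t\}}$. Up to $\tau\wedge T$, the stock price in units of the bond satisfies
$$\frac{dS_t}{S_{t-}}=dR_t+\kappa_t\,dH_t,\qquad dR_t=b_t\,dt+\sigma_t\,dW_t+\int_{\mathbb R_0}\theta_t(z)\,\tilde N(dt,dz).\tag{2.1}$$
The following assumption holds throughout.

**Assumption 2.1.** The coefficients are predictable, with $\sigma>0$, $\theta>-1$, $\kappa>-1$ and $\kappa\ne0$. Almost surely, $\tau$ is not a jump time of $N$, and $\int_0^T(\sigma_t^2+\int\theta_t^2\,d\nu)\,dt<\infty$. For some constant $K$,
$$\Lambda_t:=\int_0^t(b_s/\sigma_s)^2\,ds\le K,\qquad 0\le t\le T.$$

After a change on a null set, $\int\theta_t^2\,d\nu<\infty$ for every $(\omega,t)$. We write $j_t=\operatorname{sgn}\kappa_t$.

Let $A$ be the dual predictable projection of $H$. Thus
$$E\big[f_\tau1_{\{\tau\le T\}}\big]=E\int_0^Tf_t\,dA_t\qquad\text{for every predictable }f\ge0.\tag{2.2}$$
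Given a stopping time $\varrho\le T$, we say that the *intensity hypothesis holds on* $[0,\varrho]$ if $dA_t=\lambda_t\,dt$ there, for a predictable $\lambda\ge0$. When $\varrho=T$ we omit the interval. We call $\lambda$ the intensity.

In the progressively enlarged filtration, the compensator of $H$ is $\int_0^{t\wedge\tau}dA_s/Z_{s-}$, where $Z_t=P(\tau>t\mid\mathcal F_t)$; see [1]. It is absolutely continuous exactly when $A$ is, so our hypothesis is that of [15].

We always have $E[A_T-A_t\mid\mathcal F_t]\le1$. Under the intensity hypothesis, the energy inequalities [6, Chapter VI] therefore give
$$E[A_T^n]\le n!\quad(n\ge1),\qquad E\,e^{A_T/2}\le2.\tag{2.3}$$

We record two facts about integrals with respect to $R$. A predictable process $\varphi$ is $R$-integrable if
$$\int_0^T\Big(\sigma_t^2\varphi_t^2+\int\min\big(\varphi_t^2\theta_t^2,|\varphi_t\theta_t|\big)\,d\nu\Big)dt<\infty\quad\text{a.s.}\tag{2.4}$$
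Conversely, (2.4) holds whenever $\int\varphi\,dR$ exists and is bounded below. Indeed, the continuous martingale part gives the first term, and then $\int|\varphi b|\,dt<\infty$ by Cauchy–Schwarz. The remaining integral against the jump martingale is locally bounded below. It is thus a local martingale [3], which gives the second term.

Next, suppose that $Y,Y_->0$ and $dY=Y_-\pi\,dR$, with $\pi$ satisfying (2.4). For $q\in\mathbb R$ put
$$D^q(\pi)=q\pi b+\tfrac12q(q-1)\sigma^2\pi^2+\int\big[(1+\pi\theta)^q-1-q\pi\theta\big]\,d\nu.\tag{2.5}$$
By Itô's formula, $Y^q-\int Y_-^qD^q(\pi)\,dt$ is a local martingale, provided the last integrand in (2.5) is a.s. $\nu(dz)dt$-integrable.

## 3 Optimization problem

A strategy $\varphi$ is the amount held in the stock per unit of initial capital. Put
$$X^\varphi=1+\int_0^\cdot\varphi\,dR,\qquad F^\varphi=X^\varphi_-+\kappa\varphi,\qquad g^\varphi=F^\varphi_\tau1_{\{\tau\le T\}}+X_T^\varphi1_{\{\tau>T\}}.$$
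Here $X^\varphi$ is the wealth before default, $F^\varphi_t$ is the wealth if default occurs at $t$, and $g^\varphi$ is the final wealth. These are the before-default dynamics of [15, Proposition 3.3], in units of the bond.

**Definition 3.1.** A predictable $R$-integrable process $\varphi$ is *admissible* if $X^\varphi\ge0$ and $F^\varphi\ge0$ on $[0,T]$. For a stopping time $\varrho\le T$, let $\mathcal A(\varrho)$ be the set of admissible strategies that vanish after $\varrho$. Let $\mathcal C(\varrho)=\{g^\varphi:\varphi\in\mathcal A(\varrho)\}$.

The set $\mathcal C(\varrho)$ is convex and contains $1$. For $\varphi\in\mathcal A(\varrho)$ we have $g^\varphi=X^\varphi_T$ on $\{\tau>\varrho\}$.

A *utility* is a strictly increasing, strictly concave $C^1$ function $U$ on $(0,\infty)$, with $U(0):=U(0+)$. We add a constant so that $U(1)=1$, and we always assume
$$\operatorname{AE}(U):=\limsup_{y\to\infty}\frac{yU'(y)}{U(y)}<1.$$
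Integrating $U'/U$ shows that for each $\gamma>\operatorname{AE}(U)$ there is a constant $C$ with
$$U(ry)\le Cr^\gamma U(y),\qquad r,y\ge1.\tag{3.1}$$
Constants $C$ may change from line to line. They never depend on the strategy.

Fix an initial capital $x>0$. The problem with horizon $\varrho$ is
$$\sup_{g\in\mathcal C(\varrho)}E\,U(xg),\tag{3.2}$$
where the expectation is $-\infty$ if the negative part is not integrable. We call the problem *solvable* if the supremum is finite and attained. We call it *locally solvable* if it is solvable for horizons $\varrho_n$ with $P(\varrho_n=T)\to1$.

### 3.1 Reduction to a finite value

Without an intensity, the market offers an increasing profit of the kind studied in [10].

**Lemma 3.2.** *Suppose the intensity hypothesis fails on $[0,\varrho]$. Then for each $g\in\mathcal C(\varrho)$ there is $g'\in\mathcal C(\varrho)$ with $g'\ge g$ and $P(g'>g)>0$.*

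*Proof.* Consider the measure $B\mapsto E\int_0^\varrho1_B\,dA$ on predictable sets. If it had a density $\lambda$ with respect to $dt\times P$, uniqueness of dual predictable projections would give $dA=\lambda\,dt$ on $[0,\varrho]$. Hence it charges a $dt\times P$-null predictable set $B\subset[0,\varrho]$.

Adding $j1_B$ to a strategy leaves $X$ unchanged and adds $|\kappa|1_B$ to $F$. By (2.2), the final wealth increases with positive probability. ∎

**Lemma 3.3.** *Suppose the intensity hypothesis holds on $[0,\varrho]$, and let $g_n\in\mathcal C(\varrho)$. Then there are $\tilde g_n\in\operatorname{conv}(g_n,g_{n+1},\dots)$ and $g\in\mathcal C(\varrho)$ with $\limsup_n\tilde g_n\le g$ a.s.*

The proof is in Appendix A. Define
$$M(\varrho)=\sup_{g\in\mathcal C(\varrho)}E\,U(1+g).$$

**Proposition 3.4.** *Problem (3.2) is solvable if and only if the intensity hypothesis holds on $[0,\varrho]$ and $M(\varrho)<\infty$.*

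*Proof.* By (3.1), $U(xg)\le CU(1+g)$. In the other direction, $(1+g)/2\in\mathcal C(\varrho)$ and
$$U(1+g)\le C\max\big\{1,U\big(x(1+g)/2\big)\big\}\le C\big(U(x(1+g)/2)+1+|U(x/2)|\big).$$
So the value of (3.2) is finite if and only if $M(\varrho)<\infty$. Together with Lemma 3.2, this proves necessity.

For sufficiency, we first show that $\{U(1+g):g\in\mathcal C(\varrho)\}$ is uniformly integrable, by an argument from [12]. If it were not, there would be $\alpha>0$, elements $g_i\in\mathcal C(\varrho)$ and disjoint events $B_i$ with $E[U(1+g_i)1_{B_i}]\ge\alpha$. Put $\bar g=(g_1+\dots+g_n)/n$. Then (3.1), with $\gamma<1$, gives
$$n\alpha\le E\,U\big(n(1+\bar g)\big)\le Cn^\gamma M(\varrho),$$
which is false for large $n$.

Now apply Lemma 3.3 to a maximizing sequence. By concavity, $(\tilde g_n)$ is still maximizing. The positive parts of $U(x\tilde g_n)$ are uniformly integrable, so Fatou's lemma gives $E\,U(xg)\ge\limsup_nE\,U(x\tilde g_n)$. ∎

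### 3.2 The Orlicz norm of the intensity

Holding the fraction $j_tu$ of wealth in the stock, with $u\ge0$, multiplies wealth by $1+|\kappa_t|u$ if default occurs at $t$. It also exposes the investor to $W$ and $N$. We measure this exposure by
$$c_t(u)=\bar c_t(j_tu),\qquad \bar c_t(v)=\sigma_t^2v^2+\int\psi\big(v\theta_t(z)\big)\,\nu(dz),$$
where
$$\psi(y)=\begin{cases}+\infty,&y<-1,\\ y^2,&|y|\le1,\\ 2y-1,&y>1.\end{cases}$$
The function $c_t$ is convex and nondecreasing on $[0,\infty)$, with $c_t(0)=0$ and $c_t(u)\ge\sigma_t^2u^2$. It is finite and continuous on the closed interval $\{u\ge0:1+j_tu\theta_t\ge0\ \nu\text{-a.e.}\}$, and infinite elsewhere.

**Definition 3.5.** For $\ell\ge0$ and a measurable process $f\ge0$, set
$$\Phi_t(\ell)=\max_{u\ge0}\big\{\ell\,U(1+|\kappa_t|u)-c_t(u)\big\},\qquad\|f\|_U=\inf\Big\{y>0:\int_0^T\Phi_t(f_t/y)\,dt\le1\Big\},$$
with $\inf\emptyset=\infty$.

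By strict concavity the maximizer is unique, and it is predictable when $\ell$ is. The function $\Phi_t$ is convex and increasing, with $\Phi_t(0)=0$. The random variable $\|f\|_U$ is the associated Luxemburg norm, computed path by path. The definition gives, also path by path,
$$\int_0^Tc_t(u_t)\,dt\le1\quad\Longrightarrow\quad\int_0^Tf_t\,U(1+|\kappa_t|u_t)\,dt\le2\|f\|_U.\tag{3.3}$$

The next lemma bounds the total exposure of any admissible strategy. It does not involve $\tau$.

**Lemma 3.6.** *Let $\varphi$ be admissible. Put $Y=1+X^\varphi$ and $v=(j\varphi)^+/Y_-$. Then $1+F^\varphi\le Y_-(1+|\kappa|v)$, and for each $\delta\in(0,1)$,*
$$E\Big[\sup_{t\le T}Y_t^\delta+\int_0^TY_{t-}^\delta\,c_t(v_t)\,dt\Big]\le C(\delta,K).$$

*Proof.* The first claim follows from $\kappa\varphi=|\kappa|j\varphi$.

Let $\pi=\varphi/Y_-$, so that $c(v)\le\bar c(\pi)$. Since $Y$ stays positive at the jumps of $N$, the compensation formula gives $\pi\theta>-1$ almost everywhere.

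On $[-1,\infty)\setminus\{0\}$, the ratio $(1+\delta y-(1+y)^\delta)/\psi(y)$ is positive and continuous. It has positive limits at $0$ and at $\infty$, so it is bounded above and away from zero. Moreover,
$$\delta\pi b\le\tfrac14\delta(1-\delta)\sigma^2\pi^2+m\,(b/\sigma)^2,\qquad m=\frac\delta{1-\delta}.$$
Hence (2.5) gives $D^\delta(\pi)\le m(b/\sigma)^2-a\,\bar c(\pi)$ for some $a=a(\delta)>0$. It follows that
$$Y_t^\delta e^{-m\Lambda_t}+a\int_0^tY_{s-}^\delta e^{-m\Lambda_s}\,\bar c_s(\pi_s)\,ds$$
is a nonnegative local supermartingale starting at $2^\delta$, hence a supermartingale.

This bounds the expected integral. It also gives $P(\sup Y^\delta>z)\le2^\delta e^{mK}/z$. Applying this tail bound with some $\delta'\in(\delta,1)$ in place of $\delta$ bounds $E\sup Y^\delta$. ∎

Conversely, a strategy with small exposure is unlikely to lose much before default.

**Lemma 3.7.** *Let $u\ge0$ be predictable and vanish after $\varrho$, with $\int_0^Tc_t(u_t)\,dt<\infty$ a.s. Let $0<\varepsilon\le1/2$, and let $X$ be the stochastic exponential of $\int\varepsilon ju\,dR$. Then $\varphi=\varepsilon juX_-$ belongs to $\mathcal A(\varrho)$, and $F^\varphi=X_-(1+\varepsilon|\kappa|u)$. Moreover,*
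$$X_t^{-1/\varepsilon}\exp\Big(-\tfrac12\Lambda_t-12\int_0^tc_s(u_s)\,ds\Big)\tag{3.4}$$
*is a supermartingale.*

*Proof.* The process $\varepsilon ju$ satisfies (2.4), because $\min(y^2,|y|)\le\psi(y)$. Finiteness of $c(u)$ gives $\varepsilon ju\theta\ge-1/2$ almost everywhere. So $X$ and $X_-$ are positive, and the first two claims follow.

For $y\ge-1$, let $f(y)=(1+\varepsilon y)^{-1/\varepsilon}-1+y$. Then $f(0)=f'(0)=0$ and
$$0<f''(y)\le(1+\varepsilon)(1-\varepsilon)^{-1/\varepsilon-2}\le24.$$
Also $f(y)\le y$ for $y\ge0$. Therefore $0\le f\le12\psi$, and
$$D^{-1/\varepsilon}(\varepsilon ju)=-jub+\tfrac12(1+\varepsilon)\sigma^2u^2+\int f(ju\theta)\,d\nu\le\tfrac12(b/\sigma)^2+12c(u).$$
Thus (3.4) is a nonnegative local supermartingale. ∎

**Proposition 3.8.** *Suppose the intensity hypothesis holds on $[0,\varrho]$, and put $L=\|\lambda1_{[0,\varrho]}\|_U$.*

*(a) If $E[L^k]<\infty$ for some $k>1/(1-\operatorname{AE}(U))$, then $M(\varrho)<\infty$.*

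*(b) For every $y\ge4$,*
$$P(L>y)\le\frac{2M(\varrho)\log_2y+e^{12+K/2}}{y}.$$

*Proof.* Set $\lambda=0$ after $\varrho$.

(a) Choose $\gamma$ with $\operatorname{AE}(U)<\gamma<1-1/k$, and put $\delta=\gamma k/(k-1)<1$. For $\varphi\in\mathcal A(\varrho)$, take $Y$ and $v$ from Lemma 3.6 and define
$$\Gamma=\max\Big\{\sup_tY_t,\ \Big(\int_0^TY_{t-}^\delta c_t(v_t)\,dt\Big)^{1/\delta}\Big\},\qquad u_t=\frac{Y_{t-}}\Gamma\,v_t.$$
Then $\Gamma\ge1$ and $E\Gamma^\delta\le C$. The process $u$ is not adapted, but we use it only pathwise. By convexity,
$$c(u)\le(Y_-/\Gamma)\,c(v)\le(Y_-/\Gamma)^\delta c(v),$$
so $\int_0^Tc_t(u_t)\,dt\le1$. We also have $1+F^\varphi\le\Gamma(1+|\kappa|u)$. Using (2.2), and then (3.1) and (3.3), we obtain
$$E\,U(1+g^\varphi)\le E\,U(\Gamma)+E\int_0^T\lambda_tU(1+F_t^\varphi)\,dt\le C\,E\big[\Gamma^\gamma(1+2L)\big].\tag{3.5}$$
By Hölder's inequality, the right-hand side is at most $C(E\Gamma^\delta)^{1-1/k}\big(E(1+2L)^k\big)^{1/k}$.

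(b) We may assume $M(\varrho)<\infty$. Let $\hat u_t$ be the maximizer in $\Phi_t(\lambda_t/y)$, and put $u^n=\min(\hat u,n/|\kappa|)$. The concave function being maximized is nonnegative at $0$ and nondecreasing on $[0,\hat u_t]$. Hence
$$y\,c_t(u_t^n)\le\lambda_tU(1+|\kappa_t|u_t^n).\tag{3.6}$$

The process $G^n_t=\int_0^t\lambda_sU(1+|\kappa_s|u_s^n)\,ds$ is finite and continuous. As $n\to\infty$, $G^n_T$ increases to a limit that is at least $y\int_0^T\Phi_t(\lambda_t/y)\,dt$. This exceeds $y$ on $\{L>y\}$. So the events $B_n=\{G_T^n\ge y\}$ increase to an event containing $\{L>y\}$.

Let $u$ equal $u^n$ until $G^n$ reaches $y$, and zero afterwards. By (3.6), $\int_0^Tc_t(u_t)\,dt\le1$. On $B_n$ we have $\int_0^T\lambda_tU(1+|\kappa_t|u_t)\,dt\ge y$.

Apply Lemma 3.7 with $\varepsilon=1/\log_2y$. Since $2^{1/\varepsilon}=y$, the maximal inequality for (3.4) gives
$$P\big(\inf_tX_t<1/2\big)\le e^{12+K/2}/y.$$
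Outside this event, concavity and $U(1)>0$ give
$$U(1+F_t^\varphi)\ge U\big(1+\tfrac\varepsilon2|\kappa_t|u_t\big)\ge\tfrac\varepsilon2\,U(1+|\kappa_t|u_t).$$
Therefore
$$M(\varrho)\ge E\int_0^T\lambda_tU(1+F_t^\varphi)\,dt\ge\frac{\varepsilon y}2\Big(P(B_n)-\frac{e^{12+K/2}}y\Big).$$
Rearranging and letting $n\to\infty$ proves (b). ∎

### 3.3 Before default: general utility

**Theorem 3.9.** *Let Assumption 2.1 hold, and let $\operatorname{AE}(U)<1$.*

*(i) Problem (3.2) is locally solvable if and only if the intensity hypothesis holds and $\|\lambda\|_U<\infty$ a.s.*

*(ii) Suppose the intensity hypothesis holds and $E\|\lambda\|_U^k<\infty$ for some $k>1/(1-\operatorname{AE}(U))$. Then the problem with horizon $T$ is solvable.*

*(iii) Suppose the problem with horizon $T$ is solvable. Then the intensity hypothesis holds and $P(\|\lambda\|_U>y)=O(y^{-1}\log y)$ as $y\to\infty$. In particular, $E\|\lambda\|_U^k<\infty$ for all $k\in(0,1)$.*

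*Proof.* Parts (ii) and (iii) follow from Propositions 3.4 and 3.8 with $\varrho=T$.

For (i), suppose first that the intensity exists and has a.s. finite norm. Define the stopping times
$$\varrho_n=T\wedge\inf\Big\{t:\int_0^t\Phi_s(\lambda_s/n)\,ds>1\Big\}.$$
By monotone convergence, the integral up to $\varrho_n$ is at most $1$. Thus $\|\lambda1_{[0,\varrho_n]}\|_U\le n$, and the problem with horizon $\varrho_n$ is solvable by Propositions 3.4 and 3.8(a). Moreover, $\varrho_n=T$ on $\{\|\lambda\|_U<n\}$.

Conversely, suppose the problem is solvable for horizons $\varrho_n$ with $P(\varrho_n=T)\to1$. By Proposition 3.4, $A$ is absolutely continuous on each $[0,\varrho_n]$, hence a.s. on $[0,T]$, and $M(\varrho_n)<\infty$. Proposition 3.8(b) then gives $\|\lambda\|_U<\infty$ a.s. on $\{\varrho_n=T\}$, for every $n$. ∎

**Remark 3.10.** Part (i) remains true if $\Lambda_T$ is only a.s. finite. Let $T_m=T\wedge\inf\{t:\Lambda_t\ge m\}$. For horizons below $T_m$ we may replace $b$ by $b1_{[0,T_m]}$, so sufficiency follows with the horizons $\varrho_n\wedge T_n$. For necessity, the "only if" part of Proposition 3.4 does not use $K$. It gives the intensity and $M(\varrho_n\wedge T_m)\le M(\varrho_n)<\infty$. Proposition 3.8(b) then applies with horizon $\varrho_n\wedge T_m$.

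### 3.4 Before default: logarithmic and slowly growing utility

We call $U$ *slowly growing* if, for some $\gamma\in(0,1)$,
$$U(ry)\le C\big(U(y)+r^\gamma\big),\qquad r,y\ge1.\tag{3.7}$$
This holds for bounded utilities and for $1+\log y$. More generally, it holds if $U(y^2)\le CU(y)$ for $y\ge1$. In that case $U(ry)\le C(U(y)+U(r))$, and $U(r)\le Cr^\gamma$ by (3.1).

For these utilities the gap between (ii) and (iii) can be closed by means of a benchmark that does not depend on $U$. Under the intensity hypothesis, define
$$h_t=\max\{u\ge0:c_t(u)\le\lambda_t\},\qquad\Xi=1+|\kappa_\tau|h_\tau1_{\{\tau\le T\}}.$$
Thus $h$ is the largest position whose exposure does not exceed the intensity. Wherever $\lambda_t>0$,
$$1+|\kappa_t|u\le(1+|\kappa_t|h_t)\Big(1+\frac{c_t(u)}{\lambda_t}\Big),\qquad u\ge0.\tag{3.8}$$
This is clear if $u\le h_t$ or $c_t(u)=\infty$. Otherwise, for $w\in(h_t,u]$, convexity gives $c_t(u)\ge(u/w)c_t(w)>(u/w)\lambda_t$. Letting $w\downarrow h_t$ yields $u\le h_tc_t(u)/\lambda_t$, and (3.8) follows.

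**Proposition 3.11.** *Suppose the intensity hypothesis holds. For every $\delta\in(0,1)$,*
$$\sup_{g\in\mathcal C(T)}E\Big[\Big(\frac{1+g}\Xi\Big)^\delta\Big]\le C(\delta,K).$$
*Moreover, some $g^\circ\in\mathcal C(T)$ satisfies $E[\Xi/g^\circ]\le96\,e^{K/96}$.*

*Proof.* By (2.2), $\lambda_\tau>0$ a.s. on $\{\tau\le T\}$. Use the notation of Lemma 3.6. From (3.8) and $(1+w)^\delta\le1+w$ we get
$$\Big(\frac{1+g}\Xi\Big)^\delta\le\sup_tY_t^\delta+Y_{\tau-}^\delta\,\frac{c_\tau(v_\tau)}{\lambda_\tau}\,1_{\{\tau\le T\}}.$$
By (2.2), the last term has expectation at most $E\int_0^TY_{t-}^\delta c_t(v_t)\,dt$. Lemma 3.6 gives the first claim.

For the second, apply Lemma 3.7 with $u=h$ and $\varepsilon=1/48$, noting that $\int_0^Tc_t(h_t)\,dt\le A_T$. The resulting final wealth satisfies $g^\circ\ge\frac1{48}\,\Xi\,\inf_tX_t$. Let $m$ be the supremum of (3.4) over $[0,T]$. Then $P(m>z)\le1/z$, so $E\,m^{1/24}\le24/23$. Also
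$$\frac1{\inf_tX_t}\le m^{1/48}\,e^{K/96+A_T/4}.$$
By Cauchy–Schwarz and (2.3), the right-hand side has expectation at most $2e^{K/96}$. ∎

**Theorem 3.12.** *Let Assumption 2.1 hold, and let $U$ be a slowly growing utility. The following are equivalent.*

*(i) Problem (3.2) with horizon $T$ is solvable.*

*(ii) The intensity hypothesis holds and $E\,U(\Xi)<\infty$.*

*(iii) The intensity hypothesis holds and $E\|\lambda\|_U<\infty$.*

*Proof.* By Proposition 3.4, we may assume the intensity hypothesis and replace (i) by $M(T)<\infty$.

From (3.7) we have $U(y')\le C\big(U(y)+1+(y'/y)^\gamma\big)$ for $y,y'\ge1$. Take $(y,y')=(\Xi,1+g)$, and then $(y,y')=(1+g^\circ,\Xi)$. Proposition 3.11 shows that (i) and (ii) are equivalent.

Put $I=\int_0^T\lambda_tU(1+|\kappa_t|h_t)\,dt$, so that $E\,U(\Xi)=P(\tau>T)+E\,I$. With $r=1+A_T$, convexity gives $\int_0^Tc_t(h_t/r)\,dt\le1$. Since $1+|\kappa|h\le r(1+|\kappa|h/r)$, inequalities (3.7) and (3.3) yield
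$$I\le C\big(2\|\lambda\|_U+A_T(1+A_T)\big).$$
By (2.3), condition (iii) implies (ii).

Finally, (3.7) and (3.8) give a constant $C_0$ such that, for all $u\ge0$,
$$\lambda_tU(1+|\kappa_t|u)\le2C_0\lambda_tU(1+|\kappa_t|h_t)+C_0\,c_t(u).$$
For $y\ge C_0$ this implies $\int_0^T\Phi_t(\lambda_t/y)\,dt\le2C_0I/y$. Hence $\|\lambda\|_U\le C_0\max(1,2I)$, and (ii) implies (iii). ∎

For the logarithm, strategies can be compared even when the value is infinite. Part (a) below uses relative log-optimality, whose general connection with the absence of arbitrage is established in [10].

**Theorem 3.13.** *Let Assumption 2.1 hold.*

*(a) The intensity hypothesis holds if and only if some strictly positive $g^*\in\mathcal C(T)$ satisfies $E\log(g/g^*)\le0$ for all $g\in\mathcal C(T)$.*

*(b) Under the intensity hypothesis,*
$$\sup_{g\in\mathcal C(T)}E\log(xg)=\log x+E\int_0^T\lambda_t\log(1+|\kappa_t|h_t)\,dt+\Delta,\qquad|\Delta|\le C(K).$$
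*Both sides may equal $+\infty$. The bound on $\Delta$ depends only on $K$.*

*Proof.* If the intensity hypothesis fails, Lemma 3.2 rules out $g^*$.

Suppose it holds, and put $J(g)=E\log(g/\Xi)$ and $\Delta=\sup_{\mathcal C(T)}J$. By Proposition 3.11 and Jensen's inequality,
$$-\log96-K/96\le\Delta\le2\log C(1/2,K).$$
The same proposition shows that the variables $\log^+(g/\Xi)$ are uniformly integrable. As in Proposition 3.4, Lemma 3.3 and Fatou's lemma give a maximizer $g^*$ of $J$. Then $\log(g^*/\Xi)$ is integrable and $E\log(g/g^*)=J(g)-J(g^*)\le0$. This proves (a).

For (b), write $\log g=\log\Xi+\log(g/\Xi)$ and compute $E\log\Xi\in[0,\infty]$ by (2.2). ∎

## 4 Explicit conditions and examples

The form of the criterion depends on whether the Poisson jumps can oppose the default jump. In this section the horizon is $T$.

**Corollary 4.1.** *Let Assumption 2.1 hold, and let $\operatorname{AE}(U)<1$.*

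*(a) Suppose that $U$ is bounded above, or that for some $\eta>0$ we have $\nu\{z:\theta_t(z)/\kappa_t\le-\eta\}>0$ for all $(\omega,t)$. Then the problem is solvable if and only if the intensity hypothesis holds.*

*(b) Suppose that the intensity hypothesis holds, that $\kappa\theta\ge0$ and $\int\theta^2d\nu\le C\sigma^2$, and that $|\kappa|/\sigma$ is bounded above and away from zero. Then the logarithmic problem is solvable if and only if $E\int_0^T\lambda_t\log^+\lambda_t\,dt<\infty$. Its value is*
$$\log x+\frac12E\int_0^T\lambda_t\log^+\lambda_t\,dt+O(1),$$
*uniformly over all such default times.*

*(c) Under the hypotheses of (b), let $U(y)=y^p$ with $0<p<1$. Then $\|\lambda\|_U$ is bounded above and below by positive deterministic multiples of $\|\lambda\|_{L^{2/(2-p)}[0,T]}$. The upper bound needs only that $|\kappa|/\sigma$ is bounded above.*

*Proof.* (a) In the second case, $c_t(u)=\infty$ whenever $|\kappa_t|u>1/\eta$. So in both cases $\Phi_t(\ell)\le C\ell$, and $\|\lambda\|_U\le CA_T$. Apply (2.3) and Theorem 3.9.

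(b) The cost $c_t(u)$ is comparable to $\kappa_t^2u^2$, so $|\kappa|h$ is comparable to $\sqrt\lambda$. Hence $\log(1+|\kappa|h)-\frac12\log^+\lambda$ is bounded. Since $E\,A_T\le1$, Theorems 3.12 and 3.13 give the claims.

(c) Put $r=2/(2-p)$. For $a>0$, the maximum of $\ell w^p-aw^2$ over $w\ge0$ is a positive constant times $\ell^r$. Since $w^p\le(1+w)^p\le1+w^p$, we get
$$C^{-1}\ell^r\le\Phi_t(\ell)\le C(\ell+\ell^r).$$
The upper bound uses only $c_t(u)\ge\sigma_t^2u^2\ge C^{-1}\kappa_t^2u^2$. Finally, $\|\lambda\|_{L^1}\le C\|\lambda\|_{L^r}$ on $[0,T]$. ∎

**Example 4.2 (Independent default).** Let the coefficients be deterministic, and let $\tau$ be independent of $\mathbb F$. Then $A_t=P(\tau\le t)$ and the norm is deterministic. By Theorem 3.9, for any utility with $\operatorname{AE}(U)<1$, the problem is solvable exactly when $\tau$ has a density on $[0,T]$ with finite norm.

Now take constant coefficients and $\theta=0$. For a Weibull default time with shape $a$, the density is of order $t^{a-1}$ near zero. The problem with $U(y)=y^p$, $0<p<1$, is therefore solvable if and only if $p<2a$. If instead the density equals $1/(t\log^2t)$ near zero, the intensity hypothesis holds but the logarithmic value is infinite.

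**Example 4.3 (Last passage at half the terminal value).** Let $\tau=\sup\{t\le T:W_t=W_T/2\}$. This time is treated for logarithmic utility in [15, Example 3.26], where it is noted that the density hypothesis fails. Suppose that $|\kappa|/\sigma$ is bounded. We show that *the problem is solvable for every utility with $\operatorname{AE}(U)<1/2$*.

By [8, Section 5.6.5],
$$1-Z_t=\sqrt{2/\pi}\int_0^{|W_t|/\sqrt{T-t}}y^2e^{-y^2/2}\,dy,\qquad t<T.$$
Since $\tau<T$ a.s., Itô's formula gives the intensity
$$\lambda_t=\sqrt{2/\pi}\,\frac{|W_t|}{(T-t)^{3/2}}\exp\Big(-\frac{W_t^2}{2(T-t)}\Big).$$
It is bounded for $t\le T/2$. For $t\ge T/2$ the density of $W_t$ is bounded. Hence $(E\lambda_t^k)^{1/k}\le C(T-t)^{-1+1/(2k)}$ for each $k\ge1$.

Choose $p$ and $k$ with $\operatorname{AE}(U)<p<1/2$ and $1/(1-p)<k<1/p$. Put $r=2/(2-p)$, so that $r<k$. By Minkowski's inequality,
$$\big(E\|\lambda\|_{L^r}^k\big)^{r/k}\le C\int_0^T(T-t)^{-r(1-1/(2k))}\,dt,$$
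and this is finite because $k<1/p$. Since $U(y)\le Cy^p$ for $y\ge1$, the upper bound in Corollary 4.1(c) gives $\|\lambda\|_U\le C\|\lambda\|_{L^r}$. Theorem 3.9(ii) applies.

**Example 4.4 (The exponents are optimal).** Take $T=3$, $b=\theta=0$, $\sigma=\kappa=1$ and $\nu(\mathbb R_0)=\infty$. Let $U(y)=y^p$ with $0<p<1$, and put $s=1/(1-p)$.

Given an $\mathcal F_1$-measurable $\xi\ge1$, put $a=\xi^{2/p}$. Let $\zeta$ be a function of $W_3-W_2$ that is uniform on $(0,1)$, and set $\tau=1+\zeta/a$. This time is $\mathcal F_T$-measurable, as in [15]. Since $\zeta$ is independent of $\mathcal F_2$, the time $\tau$ avoids the jumps of $N$, and
$$\lambda=a1_{(1,1+1/a]},\qquad\|\lambda\|_{L^{2/(2-p)}}=\xi.$$

*If $\xi$ is a function of $N$ and $E\xi<\infty$, the problem is solvable.* For this utility, (3.1) holds with $\gamma=p$. The derivation of (3.5) with $\gamma=\delta=p$ gives $E\,U(1+g)\le C\,E[\Gamma^p\xi]$. Under the probability $\xi\,dP/E\xi$, the process $W$ is still an $\mathbb F$-Brownian motion. Since $\theta=0$, Lemma 3.6 uses nothing else, so $E[\Gamma^p\xi]\le C\,E\xi$. Thus $M(T)<\infty$, and Proposition 3.4 applies.

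*If $\xi$ is a nondecreasing function of $W_1$ and $E\xi^s=\infty$, the value is infinite.* Let $f_n=(\xi\wedge n)^s/E[(\xi\wedge n)^s]$. On $[0,1]$, the martingale $E[f_n\mid\mathcal F_t]$ equals $1+\int_0^t\varphi\,dW$. Here $\varphi\ge0$, because $f_n$ is a bounded nondecreasing function of $W_1$.

Follow this strategy until time $1$, hold the fraction $\sqrt a$ on $(1,1+1/a]$, and then stop trading. The resulting strategy is admissible. On $(1,1+1/a]$,
$$F_t\ge\sqrt a\,X_t,\qquad E[X_t^p\mid\mathcal F_1]=f_n^p\,e^{-p(1-p)a(t-1)/2}\ge e^{-1/8}f_n^p.$$
Since $1+sp=s$, identity (2.2) gives
$$E\,g^p\ge e^{-1/8}E[\xi f_n^p]\ge e^{-1/8}\big(E[(\xi\wedge n)^s]\big)^{1-p}\longrightarrow\infty.$$

As $\nu$ is infinite, the restriction of $N$ to $[0,1]$ generates an atomless $\sigma$-algebra. So any law on $[1,\infty)$ can be realized for $\xi$ in both ways. Three consequences follow.

- Take $P(\xi>y)=y^{-s}$ in the second construction. All moments of $\|\lambda\|_U$ of order below $s=1/(1-\operatorname{AE}(U))$ are finite, yet the problem is not solvable. The threshold in Theorem 3.9(ii) cannot be lowered.
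- Take $\xi$ integrable, with no higher moment, in the first construction. No moment of order above $1$ is necessary in Theorem 3.9(iii).
- Take $P(\xi>y)=y^{-s}$ in both constructions. The two models have the same coefficients and the same law of the process $\lambda$, but only the first is solvable.

## 5 Conclusion

Under Assumption 2.1, the intensity hypothesis is necessary for the solvability of the before-default problem for every utility with asymptotic elasticity below one. It is also sufficient when the utility is bounded above, or when opposing Poisson jumps uniformly limit the gain at default. In general the intensity must also lie in an Orlicz space determined by the utility and the coefficients.

This condition characterizes local solvability. Its integrated form characterizes solvability for slowly growing utilities. For $U(y)=y^p$ with $0<p<1$, our conditions on the whole horizon leave a gap, and Example 4.4 shows that no condition on the coefficients and the law of the intensity alone can close it.

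## Appendix A. Compactness of the final wealths

We use two published results.

- Suppose a semimartingale $R'$ admits an equivalent measure under which all nonnegative processes $1+\int\varphi'\,dR'$ are local martingales. Then the set $\mathcal C'$ of nonnegative random variables dominated by their terminal values is convex, closed and bounded in probability [11, Proposition 3.1].
- A sequence of nonnegative random variables whose convex hull is bounded in probability has forward convex combinations that converge a.s. to a finite limit [5, Lemma A1.1].

The market with default time $\tau$ need not have such a measure. We therefore apply these results to an auxiliary default time, given by the usual Cox construction.

*Proof of Lemma 3.3.* Extend the probability space by an independent unit exponential variable $\eta$. Put
$$\ell=\min(1,\sigma/|\kappa|),\qquad\tau'=\inf\Big\{t\le T:\int_0^t\ell_s\,ds\ge\eta\Big\},\qquad H'_t=1_{\{\tau'\le t\}}.$$
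Conditionally on $\mathcal F_T$, the time $\tau'$ has a strictly positive density on $(0,T]$, and it exceeds $T$ with probability at least $e^{-T}$. In particular, it avoids the jumps of $N$.

Let $\mathbb G'$ be the progressive enlargement of $\mathbb F$ by $\tau'$. In $\mathbb G'$, the noises $W$ and $N$ keep their characteristics, and $H'-\int_0^{\cdot\wedge\tau'}\ell\,dt$ is a martingale.

Let $R'$ be $R+\int\kappa\,dH'$ stopped at $\tau'\wedge\varrho$. Since $\int_0^T((b+\kappa\ell)/\sigma)^2dt\le2K+2T$, the stochastic exponential of $-\int((b+\kappa\ell)/\sigma)\,dW$ defines an equivalent probability. Under it, $R'$ is a local martingale. By [3], so is every nonnegative process $1+\int\varphi'\,dR'$. The first result above therefore applies.

For $\varphi\in\mathcal A(\varrho)$, the variable
$$F^\varphi_{\tau'}1_{\{\tau'\le T\}}+X_T^\varphi1_{\{\tau'>T\}}\tag{A.1}$$
belongs to $\mathcal C'$ and is affine in $\varphi$. Write $g_n=g^{\varphi_n}$. There are $\tilde\varphi_n\in\operatorname{conv}(\varphi_n,\varphi_{n+1},\dots)$ for which (A.1) converges a.s. Since $\mathcal C'$ is closed, the limit is dominated by the terminal value of a nonnegative process $1+\int\varphi'\,dR'$.

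Every $\mathbb G'$-predictable process agrees on $(0,\tau']$ with an $\mathbb F$-predictable one [1]. Let $\varphi$ be such a version of $\varphi'$, set to zero after $\varrho$. We check that it is admissible.

The argument for (2.4), applied in $\mathbb G'$, gives (2.4) for $\varphi$ up to time $\tau'\wedge T$. Since $P(\tau'>T\mid\mathcal F_T)>0$, condition (2.4) holds up to $T$ a.s. For the same reason, $X^\varphi\ge0$ on $[0,T]$. Since the conditional density of $\tau'$ is positive, $F^\varphi\ge0$ holds $dt\times P$-a.e. Setting $\varphi=0$ on the exceptional predictable set does not change $X^\varphi$, and it gives $\varphi\in\mathcal A(\varrho)$.

The same two properties of $\tau'$ turn the domination into
$$\limsup_nX_T^{\tilde\varphi_n}\le X_T^\varphi\quad\text{a.s.},\qquad\limsup_nF^{\tilde\varphi_n}\le F^\varphi\quad dt\times P\text{-a.e.}$$
The set where the second inequality fails is predictable and null. By (2.2) and the intensity hypothesis, $\tau$ avoids this set a.s. on $\{\tau\le\varrho\}$. On $\{\tau>\varrho\}$ the first inequality applies. Hence $\limsup_ng^{\tilde\varphi_n}\le g^\varphi$ a.s. ∎
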